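# Constant-Factor Minimization of the Babel Function over Gaussian Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Lin (2018) construct incoherent dictionaries $\Psi\Phi$ with unit atoms by minimizing the Babel function $B(p)$ with an augmented Lagrangian method. Assuming bounded iterates and a linear independence condition, they prove that accumulation points are KKT points. We strengthen this to a global guarantee. Let $\Phi$ be a $d\times n$ Gaussian matrix with $d/n$ fixed in $(1/2,1)$ and $n$ large, and let $\Psi$ have $m\ge\log^8n$ rows. Run their method from a new initializer with a large initial penalty. For each $p$, with high probability, every accumulation point is a KKT point whose Babel function is within a constant factor of the global minimum. No assumption on the iterates is needed. The same holds for smaller $d$ if $m\ge3\sqrt n$ and the problem is feasible. The proof matches a rounding error with a new lower bound of the same order.

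**Keywords:** Incoherent dictionaries, Babel function, augmented Lagrangian, rank reduction, random subspaces.

## 1. Introduction

Sparse recovery works best when the atoms of a dictionary are nearly orthogonal. For $D=[d_1,\dots,d_n]$ with unit atoms, Tropp (2004) measures this by the Babel function

$$B(p)=\max_i\ \max_{|J|=p,\ i\notin J}\ \sum_{l\in J}|\langle d_i,d_l\rangle| .$$

In compressed sensing $D=\Psi\Phi$, where $\Phi\in\mathbb R^{d\times n}$ is given and $\Psi\in\mathbb R^{m\times d}$ is designed. Li and Lin (2018) minimize $B(p)$ by a method called ALM-BF, and test it on Gaussian $\Phi$ with $d=0.8n$. Their main theorem is the following, with the terms defined in Section 2.

**Theorem 1** (Li and Lin, 2018, Theorem 2). *If the iterates of ALM-BF are bounded and its tolerances tend to zero, then every accumulation point satisfying the linear independence condition (LI) is a KKT point.*

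### 1.1. A Useless KKT Point: An Example

Orthogonal matching pursuit and basis pursuit recover every $p$-sparse vector when $B(p-1)+B(p)<1$ (Tropp, 2004). What matters in applications is therefore the value of $B(p)$, and stationarity does not control it.

Take $\Phi=I$ and $p\le n-m$. Let $D$ consist of $n-m+1$ copies of $e_1$, followed by $e_2,\dots,e_m$. In Section 2 we check that this is a KKT point satisfying (LI). Yet $B(p)=p$, the largest possible value. This motivates a guarantee relative to the global minimum.

### 1.2. Previous Work

The theory of safeguarded augmented Lagrangian methods now covers nonconvex constraint sets and weak constraint qualifications (Jia et al., 2023; De Marchi et al., 2023; Kanzow and Krüger, 2026). For related methods, Xu et al. (2026) prove convergence of the whole sequence and Si et al. (2026) prove an $O(\epsilon^{-2})$ iteration bound. These results concern stationarity.

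The closest work on the rounding side is Jain (2026). He maps $n$ unit vectors linearly into $\mathbb R^m$ with inner product errors $O(\sqrt{\log(2+n/m)/m})$, settling a conjecture of Larsen and Nelson. That theorem preserves norms only approximately, and it bounds single entries rather than sums of $p$ entries.

On the other side, $B(p)\ge p\sqrt{(n-m)/(m(n-1))}$ for $p^2<n-1$ (Schnass and Vandergheynst, 2008). This Welch-type bound has no logarithmic factor. No bound valid for all $\Phi$ can supply that factor throughout our range, since Kerdock frames have about $m^2/2$ atoms and coherence $m^{-1/2}$ (Calderbank et al., 1997). We know of no earlier constant-factor guarantee in the setting of Li and Lin.

### 1.3. Contributions

Throughout, $1\le m\le n$ and $1\le p<n$. Put

$$\nu=\max\{m,p\},\qquad \omega=p\sqrt{\frac{\log(en/\nu)}{m}} .$$

1. We remove the boundedness assumption from Theorem 1. For Gaussian $\Phi$ in the ranges stated in the abstract, a suitable start also removes the assumption (LI) and yields KKT points within a constant factor of the global minimum.
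2. For large $n$, $d/n$ bounded away from one and $m\ge\log^8n$, we prove that with high probability every feasible dictionary over a Gaussian $\Phi$ has $B(p)=\Omega(\omega)$.
3. For every $\Phi$ and $m\ge3\sqrt n$, we round any feasible point of the convex relaxation to an exactly feasible dictionary at a cost of $O(\omega)$.

The constants are not optimized, and we report no experiments. Proofs are in the supplementary material after the references.

## 2. Minimizing the Babel Function

Let $f(X)=\|X\|_{\infty,max_p}$ be the maximum, over the rows of $X$, of the sum of the $p$ largest absolute entries. Let $V\in\mathbb R^{n\times r}$ hold the right singular vectors of $\Phi$, and let $v_i^T$ be its rows. The Gram matrices of the dictionaries $\Psi\Phi$ are the matrices $VWV^T$ with $W$ in

$$\Omega=\{W\in\mathbb R^{r\times r}:W=W^T\succeq0,\ \operatorname{rank}W\le m\}.$$

Let $\Pi$ be the $n\times n$ matrices with zero diagonal, and put $z=(X,Y,W)$ and $\mathcal Z=\mathbb R^{n\times n}\times\Pi\times\Omega$. The problem of Li and Lin is

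$$\min_{z\in\mathcal Z}f(X)\quad\text{s.t.}\quad c(z):=(X-Y,\ Y-VWV^T+I)=0.\tag{1}$$

At a feasible point, $f(X)=B(p)$. Let $B_{\rm opt}$ be the optimal value. Dropping the rank constraint gives a semidefinite relaxation with value $B_{\rm sdp}\le B_{\rm opt}$.

Write $c(z)=\mathcal Az+(0,I)$, and let $N_{\mathcal Z}$ be the limiting normal cone. A feasible $z$ is a *KKT point* if $0\in(\partial f(X),0,0)+\mathcal A^*\Lambda+N_{\mathcal Z}(z)$ for some $\Lambda=(\Lambda_1,\Lambda_2)$. Condition **(LI)** says that the matrices $Wv_iv_i^T$, $1\le i\le n$, are linearly independent.

In the example of Section 1.1, (LI) holds because $W$ has no zero column. Let $S\in\partial f(X)$ have ones in row 1 at $p$ other copies of $e_1$, and zeros elsewhere. Take $\Lambda_1=-S$, and let $\Lambda_2$ be $-S$ plus the diagonal matrix that makes $\Lambda_2+\Lambda_2^T$ a graph Laplacian. Then $W(\Lambda_2+\Lambda_2^T)=0$. As $W$ has rank $m$, this makes $\Lambda_2$ normal to $\Omega$, and the KKT conditions hold.

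The augmented Lagrangian on $\mathcal Z$ is

$$L_k(z)=f(X)+\langle\Lambda^k,c(z)\rangle+\tfrac{\rho_k}2\|c(z)\|^2,$$

extended by $+\infty$ outside $\mathcal Z$.

> **Algorithm 1** ALM-BF (Li and Lin, 2018)
>
> Choose $z^0\in\mathcal Z$, $\rho_0,\tau>0$, $\gamma>1$, $0<\varpi<1$, positive $\epsilon_k\to0$, and a bounded box containing $\Lambda^0$. For $k=0,1,\dots$:
>
> 1. Starting from $z^k$, sweep over $X,Y,W$, minimizing $L_k$ plus $\tau/2$ times the squared change of the block. Stop when the subgradient $\sigma^k\in\partial L_k$ given by the optimality conditions of the sweep has norm at most $\epsilon_k$. Call the result $z^{k+1}$.
> 2. Project $\hat\Lambda^k=\Lambda^k+\rho_kc(z^{k+1})$ onto the box to get $\Lambda^{k+1}$.
> 3. Set $\rho_{k+1}=\rho_k$ if each block of $c$ has at most $\varpi$ times its previous norm. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

Our main result uses the initializer and the threshold $\bar\rho$ of Section 2.1.

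**Theorem 2.**

1. *For every $\Phi$ and every start, the iterates of Algorithm 1 are bounded, and every accumulation point satisfying (LI) is a KKT point. For almost every $\Phi$, all feasible points satisfy (LI).*
2. *Let $m\ge3\sqrt n$ and let the relaxation be feasible. Initialize by Algorithm 2 and take $\rho_0\ge\bar\rho$. Then every accumulation point is feasible and has $B(p)\le B_{\rm sdp}+621\,\omega$.*
3. *Fix $0<\alpha<1/4$. Let $\Phi$ have independent standard Gaussian entries, with $n\ge n_0(\alpha)$ and $d\le(1-\alpha)n$. Assume either*

   *(a) $m\ge3\sqrt n$, or*

   *(b) $d\ge(\tfrac12+\alpha)n$ and $m\ge\log^8n$.*

   *Initialize by Algorithm 2 and take $\rho_0\ge\bar\rho$. With probability at least $1-2/n$ the following holds. Problem (1) is feasible in case (b). Whenever it is feasible, every accumulation point is a KKT point with*

$$B(p)\le C_\alpha\,B_{\rm opt},$$

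*where $C_\alpha$ depends only on $\alpha$.*

Case (b) includes the ratio $d=0.8n$. In that case our estimates also show that $B_{\rm opt}$ has order exactly $\omega$ whenever $m\le n/\log n$.

### 2.1. Initialize with a Feasible Dictionary

> **Algorithm 2** Initialization
>
> If $m\ge3\sqrt n$, solve the relaxation to get $\bar W$, and apply Algorithm 3 to the unit vectors $\bar W^{1/2}v_i$. Otherwise run Algorithm 4. From the resulting $D$, output $W^0=V^TD^TDV$ and $X^0=Y^0=D^TD-I$.

We work in exact real arithmetic with eigendecompositions. The solution of the relaxation and the limit of the contraction in Algorithm 4 are treated as exact.

The approximation factor comes from the initializer. Algorithm 1 then supplies stationarity, and the next lemma shows that it keeps the factor. We claim no iteration bound for Algorithm 1.

**Lemma 3.** *There is $\bar\rho$, depending only on $\Phi,m,p$ and the other parameters of Algorithm 1, with the following property. If $z^0$ is feasible and $\rho_0\ge\bar\rho$, then every accumulation point is feasible and has $f(X^*)\le f(X^0)+m^{-1/2}$. The same holds for every $\rho_0>0$ if Step 1 restarts from $z^0$ whenever $L_k(z^k)>f(X^0)$.*

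The threshold $\bar\rho$ is not explicit. The restart, a device of Lu and Zhang (2012), removes the need for it in Theorem 2.

## 3. Rank Reduction in the Norm $\|X\|_{\infty,max_p}$

Given unit vectors $u_i\in\mathbb R^s$, we seek a symmetric contraction $H$ with many eigenvalues $\pm1$. Applying $(I\pm H)^{1/2}$ then lowers the dimension and changes the inner products by $\pm x_{il}$, where $x_{il}=u_i^THu_l$.

This scheme is Jain's (2026), building on Barvinok (1995), Pataki (1998) and Lovett and Meka (2015). Our choice of direction follows the deterministic walk of Levy et al. (2017). We add exact norms and a separate potential for each row, which gives the right dependence on $p$. Put

$$N=\Big\lfloor\frac{s^2}{30n}\Big\rfloor,\quad \ell=\log\frac{2e^2n}{\max\{p,N\}},\quad \lambda=\sqrt{\frac{\ell s}{32}},\quad \kappa=\lceil\log n\rceil,$$

$$F_i=\sum_{l\ne i}\cosh\lambda x_{il},\qquad Q_i(\Delta)=\frac1{F_i}\sum_{l\ne i}(u_i^T\Delta u_l)^2\cosh\lambda x_{il}.$$

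> **Algorithm 3** Rank reduction
>
> While the dimension $s$ exceeds $m$, perform the following round, starting from $H=0$.
>
> 1. Let $\mathcal S$ consist of the symmetric $\Delta$ that are orthogonal to $H$, are supported on the span of its eigenvectors with eigenvalues in $(-1,1)$, and satisfy for every $i$:
>    - $u_i^T\Delta u_i=0$;
>    - $\sum_{l\ne i}(u_i^T\Delta u_l)\sinh\lambda x_{il}=0$;
>    - $u_i^T\Delta u_l=0$ for $N$ indices $l\ne i$ with the largest $|x_{il}|$.
> 2. Choose $\Delta\in\mathcal S$ with $\|\Delta\|_F=1$ minimizing $\sum_iF_i^\kappa Q_i(\Delta)$. Add $t\Delta$ to $H$, with the largest $t\le1/(\lambda\sqrt\kappa)$ that keeps $\|H\|\le1$.
> 3. Repeat 1 and 2 until at least $s/5$ eigenvalues are $\pm1$. Choose the sign so that $I\pm H$ has rank at most $0.9s$. Replace each $u_i$ by $(I\pm H)^{1/2}u_i$, in coordinates on the range.

**Theorem 4.** *Let $m\ge3\sqrt n$, and let $n$ unit vectors in dimension at most $n$ have Gram matrix $G$. In $O(n^2\log^2n)$ steps, Algorithm 3 maps them linearly to unit vectors in $\mathbb R^m$ whose Gram matrix $G'$ satisfies $\|G'-G\|_{\infty,max_p}\le620\,\omega$.*

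## 4. Sampling with Few Measurements

For $m<3\sqrt n$ the walk has too few free directions, so we sample the rows instead. Each block of rows corrects the norm errors of the preceding ones. Let $P=VV^T$, let $\circ$ be the entrywise product, and define

$$\Sigma(y)=P\operatorname{Diag}\big((P\circ P)^{-1}y\big)P .$$

This matrix has diagonal $y$. The construction, and its use when all $P_{ii}>1/2$, come from Saunderson et al. (2012).

> **Algorithm 4** Sampling with norm correction
>
> 1. Set $y^0=\mathbf 1$ and $h_0=\lceil10\log_2n\rceil$.
> 2. For $0\le h<h_0$, draw $Z_h$ with $m_h=\lfloor m/(h+2)^2\rfloor$ independent rows of law $\mathcal N(0,\Sigma(y^h)/m_h)$. Set $y^{h+1}=2y^h-\operatorname{diag}(Z_h^TZ_h)$.
> 3. Stack the blocks $2^{-(h+1)/2}Z_h$ and pad with zeros to get $D_0\in\mathbb R^{m\times n}$. Put $G_0=D_0^TD_0$.
> 4. With $Q(x)_i=\|D_0\operatorname{Diag}(x)Pe_i\|^2$, iterate $x\mapsto\frac12(G_0\circ P)^{-1}(\mathbf 1-\operatorname{diag}G_0-Q(x))$ from $0$ to its fixed point. Output $D=D_0+D_0\operatorname{Diag}(x)P$.

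**Theorem 5.** *Let $\Phi$ be Gaussian with $(\frac12+\alpha)n\le d\le n$ and $n\ge n_0(\alpha)$. With probability at least $1-1/n$, the relaxation is feasible with $B_{\rm sdp}\le C_\alpha p\sqrt{\log n/n}$, and, if $\log^8n\le m<3\sqrt n$, Algorithm 4 returns a feasible dictionary with $B(p)\le C_\alpha\omega$.*

## 5. A Matching Lower Bound

**Theorem 6.** *Let $\Phi$ be Gaussian with $d\le(1-\alpha)n$ and $n\ge n_0(\alpha)$. There is $c_\alpha>0$ such that, with probability at least $1-e^{-c_\alpha n}$, every $D=\Psi\Phi$ with unit columns and $\log^8n\le m\le n$ rows has $B(p)\ge c_\alpha\omega$ for all $p$.*

The intuition is that dictionaries with $B(p)\ll\omega$ are too rare for a random subspace to contain the rows of one. We quantify this by showing that none of them correlates well with a Gaussian matrix.

**Lemma 7.** *Let $q=\frac1{12}\log(n/\nu)\ge1$, $m\ge4^8$, $A\ge1$ and $b\ge m^{-1/2}$. Let $\mathcal D$ be a nonempty set of $m\times n$ matrices with unit columns, $B(p)\le pb$ and $\|D^TD\|_F\le Anb$. If $q^2\sqrt m\le j\le m$ and $\Gamma\in\mathbb R^{j\times n}$ is standard Gaussian, then*

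$$\mathbb E\sup_{D\in\mathcal D}\|D\Gamma^T\|_F^2\le9An^2b\sqrt{j/q}.$$

The proof tests the Gram matrix against the likelihood ratio of slightly correlated Gaussian vectors. Such pairs also drive the anticoncentration argument of Chakrabarti and Regev (2012). Separating a kernel matrix into a linear part and a small remainder is an idea from El Karoui (2010) and Cheng and Singer (2013). The passage from Lemma 7 to Theorem 6 adapts the classical net argument for random sections.

## Supplementary Material

### A. Proof of Theorem 2

**Part 1.** A sweep that moves $z$ by $\Delta z$ lowers $L_k$ by at least $\frac\tau2\|\Delta z\|^2$. It also supplies a subgradient of norm $O((\rho_k+\tau)\|\Delta z\|)$. Since $L_k$ is bounded below, Step 1 terminates with $L_k(z^{k+1})\le L_k(z^k)$ and

$$\sigma^k=(S^k,0,0)+\mathcal A^*\hat\Lambda^k+N^k,\qquad\|\sigma^k\|\le\epsilon_k.\tag{2}$$

Here $N^k\in N_{\mathcal Z}(z^{k+1})$ and $S^k\in\partial f(X^{k+1})$. The $S^k$ are bounded because $f$ is a norm.

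*Boundedness.* If $z\in\mathcal Z$ and $\mathcal Az=0$, then $VWV^T$ is positive semidefinite with zero diagonal, so $z=0$. As $\mathcal Z$ is a closed cone, it follows that $\|z\|\le C\|\mathcal Az\|$ on $\mathcal Z$.

Pair (2) with $z^{k+1}$, and put $y=\mathcal Az^{k+1}$. We have $\langle N^k,z^{k+1}\rangle=0$ because $\mathcal Z$ is a cone, and $\langle S^k,X^{k+1}\rangle\ge0$. Hence

$$\rho_k(\|y\|^2-\sqrt n\,\|y\|)\le(\|\Lambda^k\|+C\epsilon_k)\|y\|.$$

So the iterates are bounded. For $k\ge1$ the bound is uniform over $z^0$ and $\rho_0\ge1$.

*KKT conditions.* This step is Theorem 1, which we reprove for completeness. Differentiating the curves $(I+tM)W(I+tM)^T\in\Omega$ shows that $W(N+N^T)=0$ for every regular normal $N$ to $\Omega$. The identity passes to limiting normals.

Consider a subsequence converging to a point with (LI). The first block of (2) bounds $\hat\Lambda_1^k$, and the second bounds the off-diagonal part of $\hat\Lambda_2^k$. Symmetrizing the third block and multiplying by $W^{k+1}$ bounds $\sum_i(\hat\Lambda_2^k)_{ii}W^{k+1}v_iv_i^T$. By (LI), $\hat\Lambda^k$ is bounded along the subsequence.

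If $\rho_k\to\infty$, then $c(z^{k+1})=(\hat\Lambda^k-\Lambda^k)/\rho_k\to0$ along it. Otherwise Step 3 forces $c(z^k)\to0$. Passing to the limit in (2) gives the KKT conditions.

*Genericity.* We argue as in Spingarn and Rockafellar (1979). Let $\phi_i$ be the columns of $\Phi$. By Sard's theorem, almost every positive $y$ is a regular value of $\Psi\mapsto(\|\Psi\phi_i\|^2)_i$. So, after rescaling each $\phi_i$ by $y_i^{-1/2}$, the matrices $\Psi\phi_i\phi_i^T$ are independent at every feasible $\Psi$.

Write $\Phi=TV^T$ with $T$ injective, and put $R=\Psi T$, so that $W=R^TR$. The matrices $\Psi\phi_i\phi_i^T$, $Rv_iv_i^T$ and $Wv_iv_i^T$ satisfy the same linear relations, which gives (LI). The exceptional set of $\Phi$ is semialgebraic, hence measurable. Fubini's theorem in polar coordinates shows that it is null.

**Part 2.** Theorem 4 and the triangle inequality give a feasible $z^0$ with $f(X^0)\le B_{\rm sdp}+620\,\omega$. Apply Lemma 3 and $m^{-1/2}\le\omega$.

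**Part 3.** By Theorems 4 and 5, $z^0$ is feasible and $f(X^0)\le B_{\rm opt}+C_\alpha\omega$. By Lemma 3, accumulation points are feasible and obey a bound of the same form. By Part 1 they are almost surely KKT points. Finally, $m\ge\log^8n$ in both cases when $n$ is large, so Theorem 6 gives $\omega\le B_{\rm opt}/c_\alpha$. ∎

### B. Proof of Lemma 3

Let $\rho_0\ge1$, and write $c^k=c(z^k)$ and $a_k=L_k(z^k)$. The iterates with $k\ge1$ lie in a fixed compact set $\mathcal K\subset\mathcal Z$. Constants below do not depend on $\rho_0$ or $z^0$.

Let $\varphi=\frac12\|c\|^2$ on $\mathcal Z$ and $\varphi=+\infty$ elsewhere. This function is semialgebraic and continuous on its closed domain. It therefore satisfies the Łojasiewicz inequality near each of its zeros (Bolte et al., 2007, Theorem 3.1). By compactness, there are $\theta\in(0,1)$ and $\eta>0$ such that

$$\varphi(z)^\theta\le C\operatorname{dist}(0,\partial\varphi(z))\qquad\text{for }z\in\mathcal K\text{ with }\varphi(z)\le\eta .$$

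We prove by induction that $a_k\le f(X^0)+m^{-1/2}$, starting from $a_0=f(X^0)\le p$. Suppose this holds for all $j\le k$. Then $L_j(z^{j+1})\le p+1$, so $\varphi(z^{j+1})\le C/\rho_j\le\eta$ when $\rho_0$ is large. Dividing (2) by $\rho_j$ gives $\operatorname{dist}(0,\partial\varphi(z^{j+1}))\le C/\rho_j$. With $\beta=1/\theta-1>0$, we obtain

$$\rho_j\|c^{j+1}\|^2\le C\rho_j^{-\beta}.\tag{3}$$

Projection onto the box is nonexpansive, so $\|\Lambda^{j+1}-\Lambda^j\|\le\rho_j\|c^{j+1}\|$. Therefore

$$a_{j+1}\le a_j+\tfrac{\gamma+1}2\rho_j\|c^{j+1}\|^2 .$$

Group the indices $j\le k$ by the value $\rho_j=\gamma^l\rho_0$. Every index of a group except possibly the last passes the test of Step 3, so $\|c^{j+1}\|\le\varpi\|c^j\|$ there. Apply (3) to the first and last index. The group then contributes at most $C(\gamma^l\rho_0)^{-\beta}(1+(1-\varpi^2)^{-1})$. Summing over $l$ gives $a_{k+1}\le a_0+C\rho_0^{-\beta}$, which closes the induction for large $\rho_0$.

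Thus $L_k(z^{k+1})\le f(X^0)+m^{-1/2}$ for all $k$. With restarts this bound is immediate for any $\rho_0$, since $L_k(z^0)=f(X^0)$. If $\rho_k\to\infty$, the bound forces $c^k\to0$. Otherwise Step 3 does. The conclusion follows from $f(X^{k+1})\le L_k(z^{k+1})+\|\Lambda^k\|\|c^{k+1}\|$. ∎

### C. Proof of Theorem 4

Consider one round, so that $9n\le s^2$ and $s\le n$. While it runs, more than $4s/5$ eigenvalues of $H$ lie in $(-1,1)$. The symmetric matrices supported on their eigenspaces have dimension at least $\frac8{25}s^2+1$. We impose at most $2n+1+nN$ linear conditions, so

$$\dim\mathcal S\ge\Big(\frac8{25}-\frac29-\frac1{30}\Big)s^2\ge\frac{s^2}{16}.$$

Since $\Delta\perp H$, each step adds $t^2$ to $\|H\|_F^2$, which never exceeds $s$. Hence $\sum t^2\le s$, and there are at most $s\kappa\lambda^2$ steps of full length. Each shorter step creates a new eigenvalue $\pm1$, which then stays fixed. So the round ends after $O(s^2\log^2n)$ steps. Norms are preserved because $u_i^THu_i=0$ throughout.

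For $|y|\le1$ we have $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$. The linear terms cancel by the definition of $\mathcal S$. So a step multiplies $F_i$ by at most $1+\lambda^2t^2Q_i(\Delta)$. Since $Q_i(\Delta)\le1$ and $\kappa\lambda^2t^2\le1$, it multiplies $F_i^\kappa$ by at most $1+2\kappa\lambda^2t^2Q_i(\Delta)$.

Each $Q_i$ is a positive semidefinite quadratic form of trace at most one. The minimizing direction therefore satisfies

$$\sum_iF_i^\kappa Q_i(\Delta)\le\frac{16}{s^2}\sum_iF_i^\kappa .$$

It follows that $\sum_iF_i^\kappa\le n^{\kappa+1}e^{32\kappa\lambda^2/s}$ at all times. Hence $F_i\le\bar F:=en\,e^{\ell}$ for every $i$.

Let $\bar x_i$ be the mean of the $p$ largest $|x_{il}|$ in row $i$. We bound it in two ways.

- Jensen's inequality gives $\lambda\bar x_i\le\log(2\bar F/p)$.
- If $N\ge1$, an entry moves only when $N$ other entries of its row are at least as large. Then $N\cosh\lambda x_{il}\le\bar F$ before the step, and $\lambda|x_{il}|\le\log(2\bar F/N)+1$ after it. So this bound holds for all entries.

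Together these give $\lambda\bar x_i\le2\ell$, so $\bar x_i\le12\sqrt{\ell/s}$. Also $\max\{p,N\}\ge\nu^2/(60n)$, which gives $\ell\le7\log(en/\nu)$. The round thus changes the Gram matrix by at most $12\sqrt7\,\omega\sqrt{m/s}$ in the norm $\|\cdot\|_{\infty,max_p}$.

Every round has $s>m$ and reduces $s$ by a factor of at least $10/9$. The total change is at most $12\sqrt7\,\omega/(1-\sqrt{0.9})<620\,\omega$. The step counts also sum geometrically. ∎

### D. Proof of Theorem 5

Here $C$ depends only on $\alpha$. Put $a=d/n$ and $\xi=\sqrt{\log n/n}$. The matrix $P$ projects onto a uniformly random $d$-dimensional subspace. Concentration on the sphere, applied to $e_i$ and $e_i\pm e_l$, shows that all entries of $P-aI$ are at most $C\xi$ in size with probability at least $1-n^{-2}$. Assume this event.

*The covariance.* In row $i$ of $P\circ P$, the diagonal entry exceeds the sum of the others by $P_{ii}(2P_{ii}-1)\ge\alpha/2$. Hence

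$$P\circ P\succeq\tfrac\alpha2I,\qquad\|\Sigma(y)\|\le\tfrac2\alpha\|y\|_\infty .$$

Also $\Sigma(\operatorname{diag}P)=P$. By linearity, $\|\Sigma(y)-P/a\|\le C(\xi+\|y-\mathbf 1\|_\infty)$. Thus $\frac12P\preceq\Sigma(y)\preceq3P$ for $y$ close to $\mathbf 1$.

The matrix $\Sigma(\mathbf 1)$ is feasible for the relaxation and has off-diagonal entries $O(\xi)$. This proves the first claim. The rows of $\Sigma(y-\mathbf 1)$ have Euclidean norm at most $C\|y-\mathbf 1\|_\infty$. Writing "off" for the off-diagonal part, we get

$$f(\Sigma(y)^{\rm off})\le Cp\xi+C\sqrt p\,\|y-\mathbf 1\|_\infty .\tag{4}$$

*The blocks.* Now let $\log^8n\le m<3\sqrt n$, and note that $\sum_hm_h\le m$. Each concentration estimate below, conditional on the earlier blocks, fails with probability at most $n^{-4}$ for a given $h$ and column. We take a union bound.

Chi-square concentration gives $\|y^{h+1}-y^h\|_\infty\le C\sqrt{\log n/m_h}$. By induction,

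$$\|y^h-\mathbf 1\|_\infty\le C(h+2)^2\sqrt{\log n/m}=o(1),$$

so every block is well defined.

Condition on column $i$ of $Z_h$, whose squared norm is at most $2$. Its inner products with the other columns form a Gaussian vector. The mean is a bounded multiple of the off-diagonal part of row $i$ of $\Sigma(y^h)$, and the covariance is at most $(6/m_h)I$.

For the centered vector, the sum of the $p$ largest absolute entries has expectation at most $Cp\sqrt{\log(en/p)/m_h}$. This sum is $\sqrt p$-Lipschitz, so it exceeds its expectation by at most $C\sqrt{p\log n/m_h}$.

We have $\log n\le p\log(en/p)$ and $\xi\le m^{-1/2}$. Since $m<3\sqrt n$, also $\log(en/p)\le3\log(en/\nu)$. With (4), these give $f((Z_h^TZ_h)^{\rm off})\le C(h+2)^2\omega$. Summing with weights $2^{-h-1}$ yields $f(G_0^{\rm off})\le C\omega$. The diagonal telescopes:

$$\mathbf 1-\operatorname{diag}G_0=2^{-h_0}y^{h_0}\in[0,2n^{-10}]^n .$$

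*Exact norms.* Let $z_1,\dots,z_{m_0}$ be the rows of $Z_0$, and put $Y_t=\operatorname{Diag}(z_t)P\operatorname{Diag}(z_t)$. The Schur product theorem gives

$$G_0\circ P\succeq\tfrac12\sum_tY_t,\qquad\tfrac\alpha4I\preceq\mathbb E\sum_tY_t=\Sigma(\mathbf 1)\circ P\preceq I .$$

Moreover, $\mathbb EY_t-Y_t\preceq I/m_0$ and $\|\mathbb EY_t^2\|\le\mathbb E\|z_t\|_\infty^4\le C\log^2n/m_0^2$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 6.1). For independent centered symmetric $n\times n$ matrices $X_t\preceq RI$ with $v=\|\sum\mathbb EX_t^2\|$, it states that

$$\Pr\Big(\lambda_{\max}\Big(\sum X_t\Big)\ge u\Big)\le n\exp\Big(\frac{-u^2/2}{v+Ru/3}\Big).$$

Taking $X_t=\mathbb EY_t-Y_t$ and $u=\alpha/8$ gives $G_0\circ P\succeq\frac\alpha{16}I$, except with probability $ne^{-m/(C\log^2n)}$.

The columns of $D_0$ have norm at most one, so $\|Q(x)-Q(x')\|_2\le\|x-x'\|_2\|x+x'\|_2$. For large $n$, the map in Step 4 is therefore a contraction of the ball $\|x\|_2\le n^{-9}$ into itself. At its fixed point,

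$$\operatorname{diag}(D^TD)=\operatorname{diag}G_0+2(G_0\circ P)x+Q(x)=\mathbf 1 .$$

The rows of $D$ lie in the row space of $\Phi$, and each Gram entry has changed by at most $3n^{-9}$. Hence $D$ is feasible and $B(p)\le C\omega$. ∎

### E. Proof of Lemma 7

Put $\theta=\sqrt{q/j}$. The hypotheses give $9\theta^2\le1/2$ and $j\theta^4\le m^{-1/2}\le1/2$.

Let $K(x,y)$ be the density of two standard Gaussian vectors in $\mathbb R^j$ with coordinatewise correlation $\theta$, relative to an independent pair. Mehler's formula expands it in orthonormal Hermite polynomials:

$$K(x,y)=1+\theta\langle x,y\rangle+T(x,y),\qquad T(x,y)=\sum_{|a|\ge2}\theta^{|a|}h_a(x)h_a(y).$$

For independent arguments, $K\ge0$ and $\mathbb EK=1$. A Gaussian integral in the variables $(x\pm y)/\sqrt2$ gives

$$\mathbb EK^4=(1-\theta^2)^{-3j/2}(1-9\theta^2)^{-j/2}\le e^{12q}=n/\nu .$$

Since $\mathbb E\langle x,y\rangle^4\le9j^2$, we get $\|K-1\|_{L_4}\le2e^{3q}$ and $\|T\|_{L_4}\le3e^{3q}$.

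Let $g_i$ be the columns of $\Gamma$. Define matrices $M$ and $R$ with zero diagonal by $M_{il}=K(g_i,g_l)-1$ and $R_{il}=T(g_i,g_l)$ for $i\ne l$. For $G=D^TD$ with $D\in\mathcal D$,

$$\theta\|D\Gamma^T\|_F^2=\langle M,G\rangle+\theta\|\Gamma\|_F^2-\langle R,G\rangle.\tag{5}$$

We bound the three terms uniformly over $\mathcal D$.

*First term.* Each row of $G$ has fewer than $p$ off-diagonal entries larger than $b$ in size. Hölder's inequality on those entries gives

$$\langle M,G\rangle\le b\sum_{i,l}|M_{il}|+(np)^{1/4}\Big(\sum_{i,l}M_{il}^4\Big)^{1/4}Anb .$$

The right side does not depend on $D$. Its expectation is at most

$$2n^2b+2An^2b\,(p/n)^{1/4}e^{3q}\le(2+2A)n^2b .$$

*Second term.* Its expectation is $n\sqrt{qj}\le n^2m^{-1/2}\sqrt q\,e^{-12q}\le n^2b$.

*Third term.* Expand $\operatorname{tr}R^4$ over closed walks of length four. There are at most $j^h$ multi-indices of degree $h$, so a walk on four distinct indices has expectation

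$$\sum_{|a|\ge2}\theta^{4|a|}\le\sum_{h\ge2}(j\theta^4)^h\le\frac2m .$$

At most $2n^3$ other walks contribute, each at most $\mathbb ET^4\le81n/m$ by Hölder's inequality. Thus $\mathbb E\operatorname{tr}R^4\le164n^4/m$. In Schatten norms,

$$\mathbb E\|R\|_{S_4}\le4nm^{-1/4}\le4n\sqrt b,\qquad\|G\|_{S_{4/3}}\le(\operatorname{tr}G)^{1/2}\|G\|_F^{1/2}\le n\sqrt{Ab}.$$

Hence $\mathbb E\sup_D|\langle R,G\rangle|\le4\sqrt A\,n^2b$.

The three bounds sum to at most $9An^2b$. Dividing (5) by $\theta$ proves the lemma. ∎

### F. Proof of Theorem 6

The row space of $\Phi$ is distributed as $\ker\Xi$, where $\Xi$ is a standard Gaussian $k\times n$ matrix and $k=n-d\ge\alpha n$. Except with probability exponentially small in $n$, we have $\|\Xi\|\le3\sqrt n$ and

$$\|x\|_2\le\frac A2\,\frac{\|x\|_1}{\sqrt n}\qquad\text{for all }x\in\ker\Xi,\tag{6}$$

where $A\ge2$ depends only on $\alpha$ (Kashin, 1977; Garnaev and Gluskin, 1984).

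*Step 1: a bound without the logarithm.* Let $D$ be feasible with $B(p)\le pb$, and put $G=D^TD$. Each row of $G$ lies in $\ker\Xi$ and has $\ell_1$ norm at most $1+nb$. Since $\|G\|_F^2\ge n^2/m$, some row has Euclidean norm at least $\sqrt{n/m}$. So (6) gives $1+nb\ge2n/(A\sqrt m)$. For $n\ge A^2$ this implies $nb\ge1$. Applying (6) to every row as well, we obtain

$$b\ge\frac1{A\sqrt m},\qquad\|G\|_F\le Anb.\tag{7}$$

Fix $m$ and $p$, let $q=\frac1{12}\log(n/\nu)$, and let $\delta\le1/A$ be a small constant depending on $\alpha$. If $\delta^2q\le1$, then $\log(en/\nu)$ is bounded, and (7) proves the theorem.

Otherwise $q\ge1$. Put $b=\delta\sqrt{q/m}\ge m^{-1/2}$. It suffices to exclude $B(p)\le pb$, because $\log(en/\nu)\le13q$. Let $\mathcal D$ be the deterministic set of all $m\times n$ matrices with unit columns, $B(p)\le pb$ and $\|D^TD\|_F\le Anb$. By (7), we need only show that no member of $\mathcal D$ has its rows in $\ker\Xi$.

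*Step 2: passing to orthonormal rows.* For $D\in\mathcal D$, let $s_1\ge\dots\ge s_m$ be the eigenvalues of $DD^T/n$. They sum to one, and $\sum_{j\le m}j^{-3/4}\le4m^{1/4}$. So some $j$ satisfies

$$s_j\ge\tfrac14m^{-1/4}j^{-3/4}\ge\frac1{4\sqrt{mj}} .$$

For this $j$,

$$\frac1{16\sqrt{mj}}\le js_j^2\le A^2b^2\le\frac qm .$$

Hence $j\ge m/(256q^2)\ge q^2\sqrt m$, using $m\ge\log^8n\ge(4q)^8$.

Let $\mathcal U_j$ be the set of $j\times n$ matrices $U$ with orthonormal rows such that $U^TU\preceq(4\sqrt{mj}/n)D^TD$ for some $D\in\mathcal D$. The top $j$ right singular vectors of $D$ form such a matrix. It therefore suffices to show that $\Xi U^T\ne0$ on $\mathcal U_j$, for every $j$ with $q^2\sqrt m\le j\le m$.

*Step 3: a small net.* Assume $\mathcal U_j$ is nonempty. Since $\langle U,\Gamma\rangle^2\le j\|U\Gamma^T\|_F^2$, Lemma 7 bounds the Gaussian width $w=\mathbb E\sup_{U\in\mathcal U_j}\langle U,\Gamma\rangle$ by

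$$w^2\le j\cdot\frac{4\sqrt{mj}}n\cdot9An^2b\sqrt{j/q}=36A\delta\,j^2n .$$

Sudakov's inequality states that an $\varepsilon$-separated subset has at most $\exp(Cw^2/\varepsilon^2)$ points, with $C$ absolute (Vershynin, 2018, Section 7.4). Take a maximal such subset of $\mathcal U_j$ in the Frobenius norm, with $\varepsilon=\sqrt{\alpha j}/7$. For $\delta$ small enough in terms of $\alpha$, it has at most $e^{\alpha jn/8}$ points.

For each net point $U'$, the variable $\|\Xi U'^T\|_F^2$ is chi-square with $kj$ degrees of freedom. It falls below $kj/4$ with probability at most $e^{-kj/4}$. So, except with probability $e^{-\alpha jn/8}$, all net points satisfy $\|\Xi U'^T\|_F\ge\frac12\sqrt{\alpha jn}$. Then every $U\in\mathcal U_j$ satisfies

$$\|\Xi U^T\|_F\ge\tfrac12\sqrt{\alpha jn}-3\sqrt n\,\varepsilon>0 .$$

A union bound over the at most $n^3$ triples $(j,m,p)$ completes the proof. ∎
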